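\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\renewcommand{\epsilon}{\varepsilon}

\title{Small universal set families for submodular maximization:\\ a square-root trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A family $\cF \subset 2^{[n]}$ is universal with factor $c$ if every submodular function $f:2^{[n]} \to \R_{\geq 0}$ satisfies
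$$\max_{S \in \cF} f(S) \geq c \cdot \max_{S \subset [n]} f(S).$$
Chekuri, Ueltzen and Vondr\'ak obtained the factor $\Omega(\frac{1}{\log n})$ with $2\lceil \log_2 n\rceil$ sets and $\Omega(\frac{\log\log n}{\log n})$ with $n^{o(1)}$ sets. Adamczyk, Ueltzen and Vondr\'ak then obtained $\frac14-\epsilon$ with polynomially many sets. Combined, the two papers give the factor $\Omega(\frac{\log (m/\log n)}{\log n})$ with $m \leq n$ sets.

We improve this trade-off to its square root, $\Omega\big(\sqrt{\log(m/\log n)/\log n}\big)$, at every size from logarithmic to polynomial. In particular, for each fixed $\delta>0$, the factor $\Omega(1/\sqrt{\log n})$ is achieved by $(1+\delta)\log_2 n$ sets, while $\log_2 n$ sets are needed for any positive factor. We also prove that every uniformly pairwise independent distribution achieves $\Omega(1/\sqrt{\log n})$. This is best possible and answers a question of Chekuri, Ueltzen and Vondr\'ak.
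\end{abstract}

\section{Introduction}

In problems such as Max Cut and Directed Max Cut, every subset of the ground set is feasible, and all the difficulty lies in the objective. Both are cases of maximizing a nonnegative submodular function.

\begin{definition}
A set function $f$ on a finite set $V$ is submodular if any two sets $S,T \subset V$ satisfy $f(S)+f(T) \geq f(S \cup T)+f(S \cap T)$.
\end{definition}

With polynomially many value queries, the best possible approximation factor for this problem is $\frac12$ \cite{BFNS,FMV}. A uniformly random set achieves $\frac14$ in expectation without looking at $f$ \cite{FMV}. The deterministic counterpart of a random set is a list of sets, fixed in advance, that contains a good solution for every objective.

\begin{definition}
A family $\cF \subset 2^V$ is universal with factor $c$ if $\max_{S \in \cF} f(S) \geq c \max_{S \subset V} f(S)$ holds for all submodular $f:2^V \to \R_{\geq 0}$.
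\end{definition}

Chekuri, Ueltzen and Vondr\'ak \cite{CUV} gave the first non-trivial universal families. For $|V|=n$, they achieved the factor $1/(2\lceil\log_2 n\rceil)$ with $2\lceil\log_2 n\rceil$ sets, and $\Omega(\log\log n/\log n)$ with $n^{o(1)}$ sets. They left two questions open: whether polynomially many sets can give a constant factor, and whether pairwise independence always gives $\Omega(1/\sqrt{\log n})$. Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} settled the first question, with the factor $\frac14-\epsilon$ and $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ sets. No family of subexponential size beats $\frac14$ by a constant \cite{FMV}.

The theorem of \cite{AUV} also has consequences below polynomial size. Embed $V$ in a grid $[r]^k$, and apply that theorem to each coordinate separately. The partition lemma of \cite{CUV} shows that the resulting $k\, r^{O(1)}$ sets, with their complements, achieve the factor $\Omega(1/k)$. For a budget of $m \leq n$ sets this gives
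\begin{equation}\label{eq:baseline}
\Omega\left(\frac{\log(m/\log n)}{\log n}\right),
\end{equation}
which is the best bound we know how to derive from earlier work. Its loss is linear in the number of coordinates, and this leads to the question studied here:

\medskip
{\em Can a universal family of logarithmic or subpolynomial size achieve a substantially better factor than \eqref{eq:baseline}?}

\subsection{Our results}

We show that \eqref{eq:baseline} can be replaced by its square root. All families below can be constructed deterministically in time polynomial in $n$.

\paragraph{Small universal families.}
We begin with logarithmic size.

\begin{theorem}\label{thm:log}
For every $\delta \in (0,1]$ there is $c_\delta>0$ with the following property. For all sufficiently large $n$, some family $\cF \subset 2^{[n]}$ of at most $(1+\delta)\log_2 n$ sets satisfies
$$\max_{S \in \cF} f(S) \geq \frac{c_\delta}{\sqrt{\log_2 n}} \max_{S \subset [n]} f(S)$$
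for all submodular $f:2^{[n]} \to \R_{\geq 0}$.
\end{theorem}

The size is optimal up to the factor $1+\delta$. Indeed, fewer than $\log_2 n$ sets leave some pair of elements unseparated, and the cut function of an edge joining that pair vanishes on all of them. Theorem~\ref{thm:log} already improves both guarantees of \cite{CUV}. To reach the same factor through \eqref{eq:baseline}, one needs $2^{\Theta(\sqrt{\log n})}$ sets.

Our main theorem covers all sizes.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $n \geq 2$, $d=\lceil\log_2 n\rceil$ and $m \geq 2d$. Then some family $\cF \subset 2^{[n]}$ of at most $m$ sets satisfies
$$\max_{S \in \cF} f(S) \geq c_0 \min\left\{1,\sqrt{\frac{\log_2(m/d)}{d}}\right\} \max_{S \subset [n]} f(S)$$
for all submodular $f:2^{[n]} \to \R_{\geq 0}$.
\end{theorem}

Thus a factor $c \leq c_0$ is achieved with $n^{O(c^2)} \cdot O(\log n)$ sets, where \eqref{eq:baseline} gives $n^{O(c)} \cdot O(\log n)$. The table lists some cases, for fixed $\alpha,\delta \in (0,1)$ and without constant factors.

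\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
number of sets & \cite{CUV} and \cite{AUV} combined & this paper \\ \hline
$2\lceil\log_2 n\rceil$ & $1/\log n$ & $1/\sqrt{\log n}$ \\
$\log^2 n$ & $\log\log n/\log n$ & $\sqrt{\log\log n/\log n}$ \\
$2^{\log^\alpha n}$ & $(\log n)^{-(1-\alpha)}$ & $(\log n)^{-(1-\alpha)/2}$ \\
$n^\delta$ & $\delta$ & $\sqrt{\delta}$
\end{tabular}
\end{center}

To build the family, we label the elements by words of an error-correcting code, divide the coordinates into blocks, and take the threshold functions of each block that have small integer weights. The gain is for small families. At large polynomial sizes, our constant is weaker than the $\frac14-\epsilon$ of \cite{AUV}.

\paragraph{Pairwise independent distributions.}
A random set $S \subset [n]$ is \emph{uniformly pairwise independent} if, for all $x \neq y$, the intersection $S \cap \{x,y\}$ is uniform over its four possible values. In \cite{CUV}, such a distribution was shown to achieve only $O(1/\sqrt{\log n})$ in the worst case, even when the best set in its support is chosen. We prove the matching guarantee, which answers their second question.

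\begin{theorem}\label{thm:pairwise}
Let $n \geq 2$ and let $\cD$ be any uniformly pairwise independent distribution on $2^{[n]}$. Then all submodular $f:2^{[n]} \to \R_{\geq 0}$ satisfy
$$\E_{S \sim \cD}[f(S)] \geq \frac{1}{150\sqrt{\log_2 n}} \max_{S \subset [n]} f(S).$$
\end{theorem}

The negative result of \cite{CUV} extends to $k$-wise independence. Hence the worst-case factor of $k$-wise independent distributions is $\Theta(1/\sqrt{\log n})$ for each fixed $k \geq 2$.

\paragraph{Tightness of the construction.}
With blocks of length $s$, our family achieves $\Omega(\sqrt{s/d})$, and membership in each of its sets is determined by $s$ linear forms on $\F_2^d$. No family of such sets does better, however large it is.

\begin{theorem}\label{thm:tight}
Let $d$ be odd and $V=\F_2^d$. There is a nonzero symmetric submodular function $f:2^V \to \R_{\geq 0}$ such that, for $1 \leq s<d$, every set $S$ determined by $s$ linear forms satisfies
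$$f(S) \leq \sqrt{\frac{s}{d-s}}\, \max_{A \subset V} f(A).$$
\end{theorem}

We do not prove that Theorem~\ref{thm:main} is optimal among all families of a given size.

\subsection{Other related work}

The use of Gaussian comparison to build universal families is due to \cite{AUV}. They round nearly orthogonal vectors in logarithmic dimension by a random hyperplane, analyze the rounding with an inequality of Slepian type \cite{Slepian}, and discretize the hyperplanes. Our family with a single block is a variant of theirs.

Two further ingredients give the square root. First, we apply the comparison to the Lov\'asz extension \cite{Edmonds,Lovasz}, which is subadditive. A sum of $L$ independent Gaussian vectors has fluctuations of order $\sqrt L$, while subadditivity bounds its value by $L$ separate terms. Second, we show that the comparison survives errors that are small in expectation at each element. This lets us truncate and round the $L$ summands at only a constant loss. The operation used for this step, convolution with a modular function, is standard \cite{Fujishige}. Lemma~\ref{lem:compare} is a form of the Sudakov--Fernique inequality, and we prove it by the usual interpolation argument (see \cite{Chatterjee}). The function in Theorem~\ref{thm:tight} is the Reed--Muller example of \cite{CUV}; we add the estimate for sets determined by $s$ forms.

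The logarithmic bound of \cite{CUV} is closely related to Razborov's theorem that submodular complexity measures grow at most linearly in the number of variables \cite{Razborov}. In a different non-adaptive model, where the output need not be one of the queried sets, factors above $\frac14$ are possible; see \cite{FMV,GGPS}.

\section{Universal sets from error-correcting codes}

Throughout, $|V|=n \geq 2$, and $\gamma,\gamma_1,\gamma_2,\dots$ are independent standard Gaussians. For $w \in \R^V$ we write $w(S)=\sum_{x \in S} w_x$. For a real random variable $Z$ we write $\|Z\|_2=(\E Z^2)^{1/2}$. A set \emph{separates} two elements if it contains exactly one of them.

\subsection{Reduction to grounded functions}\label{sec:reduction}

\begin{definition}
A submodular function $f:2^V \to \R_{\geq 0}$ is grounded if $f(\emptyset)=f(V)=0$.
\end{definition}

The symmetric grounded functions, those with $f(S)=f(V \setminus S)$ for all $S$, are the submodular connectivity functions of \cite{CUV}. We do not assume symmetry, because closing under complements would double our families and would change the distribution in Theorem~\ref{thm:pairwise}.

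Given a nonnegative submodular $f$, let $f_0$ be obtained by lowering the values at $\emptyset$ and $V$ to zero. Then $f_0$ is submodular. For nested sets $S,T$, the submodular inequality is an identity. For other pairs, neither $S$ nor $T$ is $\emptyset$ or $V$, so only the terms $f(S \cup T)$ and $f(S \cap T)$ can decrease. Moreover, $f_0 \leq f$ and $\max f=\max\{\max f_0,f(\emptyset),f(V)\}$. So a family that contains $\emptyset$ and $V$, and achieves a factor $c \leq 1$ for grounded functions, is universal with factor $c$.

The Lov\'asz extension of a grounded function $f$ is
$$\hat f(u)=\int_{-\infty}^{\infty} f(\{x: u_x>z\})\,dz, \qquad u \in \R^V.$$
The integrand vanishes outside a bounded interval. The greedy theorem \cite{Edmonds,Lovasz} states that
\begin{equation}\label{eq:greedy}
\hat f(u)=\max_{w \in B(f)} \langle w,u\rangle, \qquad B(f)=\{w \in \R^V : w(V)=0,\ w(S) \leq f(S) \text{ for all } S\}.
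\end{equation}
We use four properties. The second follows from \eqref{eq:greedy} and the others from the definition. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.
\begin{itemize}
\item[(L1)] $\hat f \geq 0$. For $\lambda \geq 0$, we have $\hat f(\lambda\one_S)=\lambda f(S)$ and $\hat f(-\lambda\one_S)=\lambda f(V \setminus S)$.
\item[(L2)] $\hat f$ is Lipschitz, and $\hat f(u+v) \leq \hat f(u)+\hat f(v)$.
\item[(L3)] $\hat f(u+\lambda\one_V)=\hat f(u)$ for all $\lambda \in \R$.
\item[(L4)] $\hat f(u \vee v)+\hat f(u \wedge v) \leq \hat f(u)+\hat f(v)$.
\end{itemize}

The extension can be very sensitive to a few coordinates. For the cut function of a single hyperedge on $V$, it equals $\max_x u_x-\min_x u_x$. The next lemma removes this sensitivity without lowering the maximum.

\begin{lemma}\label{lem:lipschitz}
Let $f$ be grounded, with maximum $M=f(A)$. There are a grounded function $g \leq f$ and a vector $w \in B(g)$ such that $w(A)=M$, $\sum_x |w_x| \leq 2M$, and
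$$\hat g(u) \leq \sum_{x \in V} |w_x|\,|u_x| \qquad \text{for all } u \in \R^V.$$
\end{lemma}

\begin{proof}
By \eqref{eq:greedy} with $u=\one_A$, some $w \in B(f)$ has $w(A)=M$. Let $P=\{x: w_x>0\}$. Since $w(V)=0$, we have $\sum_x |w_x|=2w(P) \leq 2f(P) \leq 2M$. Put $\mu(S)=\sum_{x \in S}|w_x|$ and
$$g(S)=\min_{T \subset V} \big(f(T)+\mu(S \triangle T)\big).$$
Taking $T=S$ shows $0 \leq g \leq f$. Any $a,a',b,b' \in \{0,1\}$ satisfy
$$|(a \vee a')-(b \vee b')|+|(a \wedge a')-(b \wedge b')| \leq |a-b|+|a'-b'|.$$
Suppose that $T,T'$ attain the minimum for $S,S'$. Use $T \cup T'$ for $S \cup S'$ and $T \cap T'$ for $S \cap S'$. The last inequality and the submodularity of $f$ give $g(S \cup S')+g(S \cap S') \leq g(S)+g(S')$. Hence $g$ is grounded.

For all $S,T$ we have $w(S) \leq w(T)+\mu(S \triangle T) \leq f(T)+\mu(S \triangle T)$, so $w \in B(g)$. Finally, the choices $T=\emptyset$ and $T=V$ give $g(S) \leq \min\{\mu(S),\mu(V \setminus S)\}$. Therefore
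\[
\hat g(u) \leq \int_0^\infty \mu(\{x: u_x>z\})\,dz+\int_{-\infty}^0 \mu(\{x: u_x \leq z\})\,dz=\sum_x |w_x|\,|u_x|. \qedhere
\]
\end{proof}

\subsection{Gaussian comparison for the Lov\'asz extension}

\begin{lemma}\label{lem:compare}
Let $f$ be grounded. Let $X,Y$ be centered Gaussian vectors in $\R^V$ such that $\E(X_x-X_y)^2 \leq \E(Y_x-Y_y)^2$ for all $x,y$. Then $\E\hat f(u+X) \leq \E\hat f(u+Y)$ for all $u \in \R^V$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, let $W$ be a standard Gaussian vector in $\R^V$, and put $\phi(v)=\E\hat f(u+v+\epsilon W)$. As $\hat f$ is Lipschitz, $\phi$ is smooth with bounded derivatives of each positive order. It inherits (L3) and (L4). Applying (L4) to $v+\lambda\one_{\{x\}}$ and $v+\lambda\one_{\{y\}}$ with $\lambda \downarrow 0$, and differentiating (L3), we get
\begin{equation}\label{eq:hessian}
\partial_x\partial_y\phi \leq 0 \quad (x \neq y), \qquad\qquad \sum_y \partial_x\partial_y\phi=0 \quad (x \in V).
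\end{equation}

Take $X$ and $Y$ independent. Let $Z_t=\sqrt{1-t}\,X+\sqrt t\,Y$ and $K_{xy}=\E Y_xY_y-\E X_xX_y$. For $0<t<1$, Gaussian integration by parts and the second part of \eqref{eq:hessian} give
$$\frac{d}{dt}\E\phi(Z_t)=\frac12\sum_{x,y} K_{xy}\,\E\,\partial_x\partial_y\phi(Z_t)
=-\frac14\sum_{x \neq y}(K_{xx}+K_{yy}-2K_{xy})\,\E\,\partial_x\partial_y\phi(Z_t).$$
Here $K_{xx}+K_{yy}-2K_{xy}=\E(Y_x-Y_y)^2-\E(X_x-X_y)^2 \geq 0$. By the first part of \eqref{eq:hessian}, the derivative is nonnegative. Thus $\E\phi(X) \leq \E\phi(Y)$, and we let $\epsilon \to 0$.
\end{proof}

For symmetric functions, this already shows where the square root comes from.

\begin{lemma}\label{lem:symmetric}
Let $f$ be symmetric and grounded, and let $A,S_1,\dots,S_k \subset V$. Suppose that each pair separated by $A$ is separated by at least $\Delta$ of the sets $S_j$. Then
$$\sqrt{\Delta}\, f(A) \leq \sum_{j=1}^k f(S_j).$$
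\end{lemma}

\begin{proof}
Let $X=\sqrt\Delta\,\gamma\one_A$ and $Y=\sum_j \gamma_j\one_{S_j}$. The quantity $\E(Y_x-Y_y)^2$ counts the sets $S_j$ separating $x$ and $y$, so Lemma~\ref{lem:compare} applies. By (L1), (L2) and symmetry,
\[
\E|\gamma| \cdot \sqrt\Delta\, f(A)=\E\hat f(X) \leq \E\hat f(Y) \leq \E|\gamma| \cdot \sum_j f(S_j). \qedhere
\]
\end{proof}

The case $\Delta=1$ is the covering lemma behind the logarithmic family of \cite{CUV}. For the coordinates of a good code, $k=O(\log n)$ and $\Delta=\Omega(k)$, so some $S_j$ achieves $\Omega(1/\sqrt{\log n})$.

To drop symmetry, and to benefit from larger families, we must replace Gaussian vectors by bounded ones. The next lemma allows this. Its error is measured at each element separately, so no union bound over $V$ is needed.

\begin{lemma}\label{lem:robust}
Let $f$ be grounded with maximum $M$, and let $w$ be the vector from Lemma~\ref{lem:lipschitz}. Let $Y$ be a centered Gaussian vector with $\E(Y_x-Y_y)^2 \geq \Delta \geq 0$ for all $x \neq y$. Let $U$ be a random vector on the same probability space with $\E|U_x-Y_x| \leq \eta$ for all $x$. Then for all $u \in \R^V$,
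$$\E\hat f(u+U) \geq \frac12\langle w,u\rangle+\left(\sqrt{\frac{\Delta}{2\pi}}-2\eta\right)M.$$
\end{lemma}

\begin{proof}
Let $A$ and $g$ be as in Lemma~\ref{lem:lipschitz}. By $f \geq g$ and (L2),
$$\hat f(u+U) \geq \hat g(u+U) \geq \hat g(u+Y)-\hat g(Y-U).$$
The last term satisfies $\E\hat g(Y-U) \leq \eta\sum_x|w_x| \leq 2\eta M$. For the other term, apply Lemma~\ref{lem:compare} to $g$ with $X=\sqrt\Delta\,\gamma\one_A$. Then use $\hat g \geq 0$ when $\gamma \leq 0$, and $\hat g \geq \langle w,\cdot\rangle$ when $\gamma>0$:
\[
\E\hat g(u+Y) \geq \E\hat g(u+X) \geq \E\Big[\one_{\{\gamma>0\}}\big(\langle w,u\rangle+\sqrt\Delta\,\gamma M\big)\Big]
=\frac12\langle w,u\rangle+\sqrt{\frac{\Delta}{2\pi}}\,M. \qedhere
\]
\end{proof}

Let $\clip_t(z)$ be the point of $[-t,t]$ nearest to $z$. This map is odd and $1$-Lipschitz. If $Z$ is a centered Gaussian of variance at most $\tau^2$, where $\tau,t>0$, then
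\begin{equation}\label{eq:clip}
\|Z-\clip_{t\tau}(Z)\|_2 \leq \tau e^{-t^2/4}.
\end{equation}
Indeed, the square of the left side is at most $\tau^2\,\E(|\gamma|-t)_+^2$, and
$$\E(|\gamma|-t)_+^2=\sqrt{\frac2\pi}\int_0^\infty z^2e^{-(z+t)^2/2}\,dz \leq e^{-t^2/2}.$$

\subsection{A universal family of logarithmic size}

We first extend Lemma~\ref{lem:symmetric} to functions that need not be symmetric.

\begin{lemma}\label{lem:one-sided}
Let $f$ be grounded with maximum $M$, and let $w$ be the vector from Lemma~\ref{lem:lipschitz}. Suppose that any two distinct elements are separated by at least $\Delta \geq 0$ of the sets $S_1,\dots,S_k$. Then for all $t>0$,
$$\sum_{j=1}^k f(S_j) \geq \frac12\sum_{j=1}^k w(S_j)+\frac1t\left(\sqrt{\frac{\Delta}{2\pi}}-2\sqrt k\,e^{-t^2/4}\right)M.$$
\end{lemma}

\begin{proof}
Put
$$Y=\sum_j \gamma_j\one_{S_j}, \qquad U=\sum_j \clip_t(\gamma_j)\one_{S_j}, \qquad u=t\sum_j \one_{S_j}.$$
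Each $U_x-Y_x$ is a sum of at most $k$ independent centered variables. By \eqref{eq:clip}, $\|U_x-Y_x\|_2 \leq \sqrt k\,e^{-t^2/4}$, so Lemma~\ref{lem:robust} applies with this value of $\eta$.

In $u+U$, the coefficient $t+\clip_t(\gamma_j)$ of $\one_{S_j}$ is nonnegative and has mean $t$. By (L1) and (L2), $\E\hat f(u+U) \leq t\sum_j f(S_j)$. Combine this with Lemma~\ref{lem:robust} and divide by $t$.
\end{proof}

The term involving $w$ vanishes when all elements lie in the same number of sets. We therefore use a constant-weight code.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $H$ be the binary entropy function, and fix $\beta \in (0,\frac12)$ with $(1+\delta)(1-H(\beta))>1$. Let $k=\lfloor(1+\delta)\log_2 n\rfloor-2$. At least $2^k/(k+1)$ words of $\{0,1\}^k$ have weight $\lfloor k/2\rfloor$, and a Hamming ball of radius $\beta k$ contains at most $2^{H(\beta)k}$ words. Greedy selection therefore finds at least $2^{(1-H(\beta))k}/(k+1)$ words of this weight with pairwise distances at least $\beta k$. For large $n$, this number is at least $n$.

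Label the elements by distinct selected words, and let $S_j$ consist of the elements whose $j$th bit is $1$. The family $\cF=\{\emptyset,V,S_1,\dots,S_k\}$ has the required size. By Section~\ref{sec:reduction}, we may assume that $f$ is grounded, with maximum $M$. We have $\sum_j w(S_j)=\lfloor k/2\rfloor\, w(V)=0$. Choose $t>0$, depending only on $\beta$, so that $2e^{-t^2/4}=\frac12\sqrt{\beta/(2\pi)}$. Lemma~\ref{lem:one-sided} with $\Delta=\beta k$ gives
$$\max_j f(S_j) \geq \frac1k\sum_j f(S_j) \geq \frac{1}{2t}\sqrt{\frac{\beta}{2\pi}} \cdot \frac{M}{\sqrt k}.$$
Since $k \leq 2\log_2 n$, the theorem follows.
\end{proof}

\subsection{Universal families of subpolynomial size}

So far we have applied subadditivity to each coordinate of the code. We now apply it to blocks of $s$ coordinates. This multiplies the size of the family by $2^{O(s)}$ and its factor by $\Omega(\sqrt s)$.

\begin{theorem}\label{thm:blocks}
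Let $d=\lceil\log_2 n\rceil$ and let $1 \leq s \leq d$ be an integer. There is a universal family $\cF \subset 2^V$ with at most $\frac{7d}{s}\,2^{14s}$ sets and factor $\frac{1}{300}\sqrt{s/d}$.
\end{theorem}

\begin{proof}
Let $L=\lceil 6d/s\rceil \leq 7d/s$ and $k=Ls$, so that $6d \leq k \leq 7d$.

\emph{The code.} By Hoeffding's inequality, the words of weight less than $k/4$ form at most an $e^{-k/8}<2^{-d}$ fraction of $\F_2^k$. So for any subspace of dimension less than $d$, some word is at distance at least $k/4$ from all its members. Adding such words to a basis one at a time (the Gilbert--Varshamov argument) gives a linear code of dimension $d$ and minimum distance at least $k/4$, in time $2^{O(d)}$. Identify $V$ with a subset of $\F_2^d$, encode it linearly, and let $S_j$ consist of the elements whose $j$th code bit is $1$.

\emph{The family.} Partition $[k]$ into blocks $B_1,\dots,B_L$ of size $s$. Let $\cF$ consist of all sets
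$$\Big\{x \in V : \sum_{j \in B_i} a_j\one_{S_j}(x)>b\Big\}, \qquad i \in [L],\quad a_j,b \in \Z,\quad |a_j| \leq 50,\quad |b| \leq 50s.$$
Then $|\cF| \leq L \cdot 101^s(100s+1) \leq L \cdot 101^{2s} \leq L \cdot 2^{14s}$. The family contains $\emptyset$ and $V$, so it suffices to consider a grounded function $f$. Write $M=\max_{S \subset V} f(S)$ and $M_\cF=\max_{S \in \cF} f(S)$.

\emph{Rounding the blocks.} Let $q(z)$ be $\clip_5(z)$ rounded to the nearest multiple of $\frac1{10}$, with ties broken towards zero. The function $q$ is odd, and by \eqref{eq:clip},
$$\|q(\gamma)-\gamma\|_2 \leq 0.05+e^{-25/4} \leq 0.052.$$
For each block define three random vectors in $\R^V$, with clipping applied coordinatewise:
$$Y^i=\sum_{j \in B_i}\gamma_j\one_{S_j}, \qquad Q^i=\sum_{j \in B_i} q(\gamma_j)\one_{S_j}, \qquad U^i=\clip_{5\sqrt s}(Q^i).$$
Let $Y=\sum_i Y^i$ and $U=\sum_i U^i$. We estimate $\E\hat f(U)$ from both sides.

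\emph{Upper bound.} For $-5\sqrt s \leq z<5\sqrt s$, the level set $\{x: U^i_x>z\}$ equals $\{x: 10Q^i_x>\lfloor 10z\rfloor\}$, which belongs to $\cF$. For all other $z$, the level set is $\emptyset$ or $V$. Hence $\hat f(U^i) \leq 10\sqrt s\,M_\cF$, and by (L2),
\begin{equation}\label{eq:upper}
\hat f(U) \leq 10L\sqrt s\,M_\cF.
\end{equation}

\emph{Lower bound.} Fix $x \in V$. The variable $Q^i_x-Y^i_x$ is a sum of at most $s$ independent centered terms, and $Y^i_x$ has variance at most $s$. Since clipping is $1$-Lipschitz, \eqref{eq:clip} gives
$$\|U^i_x-Y^i_x\|_2 \leq \|Q^i_x-Y^i_x\|_2+\|\clip_{5\sqrt s}(Y^i_x)-Y^i_x\|_2 \leq (0.052+e^{-25/4})\sqrt s \leq 0.054\sqrt s.$$
The error $U^i_x-Y^i_x$ is an odd function of $(\gamma_j)_{j \in B_i}$. So the errors of different blocks are centered and independent, and their variances add:
$$\E|U_x-Y_x| \leq \|U_x-Y_x\|_2 \leq 0.054\sqrt k.$$
The distance of the code gives $\E(Y_x-Y_y)^2 \geq k/4$ for $x \neq y$. By Lemma~\ref{lem:robust} with $u=0$,
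\begin{equation}\label{eq:lower}
\E\hat f(U) \geq \left(\frac{1}{\sqrt{8\pi}}-0.108\right)\sqrt k\,M \geq 0.09\sqrt{Ls}\,M.
\end{equation}

Comparing \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
M_\cF \geq \frac{0.009}{\sqrt L}\,M \geq \frac{0.009}{\sqrt7}\sqrt{\frac sd}\,M \geq \frac{1}{300}\sqrt{\frac sd}\,M. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\log_2(m/d) \geq 1$. If $\ell \geq 17$, apply Theorem~\ref{thm:blocks} with $s=\min\{d,\lfloor \ell/17\rfloor\}$. The family has at most $7d \cdot 2^{14s} \leq d \cdot 2^{17s} \leq m$ sets. Since $s \geq \min\{d,\ell/34\}$, its factor has the required order.

If $\ell<17$, we need the factor $\Omega(1/\sqrt d)$ with at most $2d$ sets. Theorem~\ref{thm:log} with $\delta=1$ provides it for all $n$ above an absolute constant. For the finitely many remaining $n$, the family of \cite{CUV} with at most $2d$ sets and factor $1/(2d)$ suffices.
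\end{proof}

\subsection{An optimal guarantee for pairwise independent distributions}

A logarithmic number of samples from a pairwise independent distribution is likely to form a good code. This code need not have constant weight, but the term involving $w$ in Lemma~\ref{lem:one-sided} vanishes in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
Let $M=\max_S f(S)$. By submodularity,
$$f(S) \geq f(\emptyset)+\sum_{x \in S}\big(f([x])-f([x-1])\big).$$
Each element lies in $S \sim \cD$ with probability $\frac12$, so $\E f(S) \geq \frac12(f(\emptyset)+f([n]))$. This proves the theorem if $M$ is attained at $\emptyset$ or $[n]$. Otherwise we may replace $f$ by the grounded function $f_0 \leq f$, which has the same maximum.

Draw $S_1,\dots,S_k$ independently from $\cD$, where $k=\lceil 24\ln n\rceil$. Let $\Delta$ be the minimum, over pairs of distinct elements, of the number of indices $j$ for which $S_j$ separates the pair. Each sample separates a given pair with probability $\frac12$. By Hoeffding's inequality and a union bound,
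$$\IP[\Delta<k/4] \leq \binom n2 e^{-k/8} \leq \frac{1}{2n} \leq \frac14.$$
Thus $\E\sqrt\Delta \geq \frac38\sqrt k$.

The vector $w$ from Lemma~\ref{lem:lipschitz} is chosen from $f$ alone, so $\E\,w(S_j)=\frac12 w([n])=0$. Apply Lemma~\ref{lem:one-sided} with $t=4$ to each outcome of the samples, and take expectations:
$$k\,\E_{S \sim \cD}[f(S)] \geq \frac14\left(\frac{3}{8\sqrt{2\pi}}-2e^{-4}\right)\sqrt k\,M \geq 0.028\sqrt k\,M.$$
Finally, $k \leq (24\ln 2+1)\log_2 n \leq 4.2^2\log_2 n$, and $0.028/4.2=1/150$.
\end{proof}

\subsection{A matching lower bound for sets determined by few linear forms}

A set $S \subset \F_2^d$ is \emph{determined by $s$ linear forms} if it is the preimage of a subset of $\F_2^s$ under a linear map. For $n=2^d$, all sets in Theorem~\ref{thm:blocks} are of this kind, because the code is linear. Theorem~\ref{thm:tight} therefore shows that the order $\sqrt{s/d}$ in that theorem is the true performance of the family.

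\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $r=(d-1)/2$. For $S \subset V$, let $\rho(S)$ be the dimension of the space of restrictions to $S$ of polynomials over $\F_2$ of degree at most $r$. This is the rank function of a linear matroid. It is invariant under invertible affine maps, and $\rho(V)=2^{d-1}$. As in \cite{CUV}, consider the symmetric grounded function
$$f(S)=\rho(S)+\rho(V \setminus S)-\rho(V).$$
Let $A$ be the set of points of weight at most $r$. The multilinear monomials of degree at most $r$, evaluated on $A$ and suitably ordered, form a triangular matrix with unit diagonal. So $\rho(A)=2^{d-1}$. The complement of $A$ is a translate of $A$, and hence $f(A)=2^{d-1}$.

Now let $S$ be determined by $s$ linear forms. After a change of basis, $S=T \times \F_2^{d-s}$ for some $T \subset \F_2^s$. For $i \in \Z$, let $\rho_i$ be the analogous rank function on $\F_2^s$ for degree at most $i$, with $\rho_i=0$ when $i<0$. Put
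$$h_i=\rho_i(\F_2^s), \qquad f_i(T)=\rho_i(T)+\rho_i(\F_2^s \setminus T)-h_i.$$
Each rank is at most $h_i$ and at most the size of its argument. Therefore $0 \leq f_i(T) \leq \min\{h_i,2^s-h_i\}$.

The multilinear polynomials of degree at most $r$ are the sums
$$\sum_{J \subset \{s+1,\dots,d\}} p_J(x_1,\dots,x_s)\prod_{j \in J}x_j, \qquad \deg p_J \leq r-|J|.$$
Such a sum vanishes on $T \times \F_2^{d-s}$ exactly when every $p_J$ vanishes on $T$. Thus $\rho(S)=\sum_j\binom{d-s}{j}\rho_{r-j}(T)$. Applying the same formula to $V \setminus S$ and $V$, and using $\binom Nj \leq 2^N/\sqrt N$, we get
$$f(S)=\sum_j\binom{d-s}{j}f_{r-j}(T) \leq \frac{2^{d-s}}{\sqrt{d-s}}\sum_{i \in \Z}\min\{h_i,2^s-h_i\}.$$
Let $Z$ be binomial with parameters $s$ and $\frac12$. Then $h_i=2^s\,\IP[Z \leq i]$, so the last sum equals
$$2^s\int_{-\infty}^\infty \min\{\IP[Z \leq z],\IP[Z>z]\}\,dz \leq 2^s\,\E\left|Z-\frac s2\right| \leq 2^{s-1}\sqrt s.$$
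We conclude that $f(S) \leq \sqrt{s/(d-s)} \cdot 2^{d-1}=\sqrt{s/(d-s)}\,f(A)$.
\end{proof}

\section{Conclusions}

The worst-case factor of pairwise independence is $\Theta(1/\sqrt{\log n})$, and a family of nearly minimum size already reaches this order. It remains open whether the trade-off in Theorem~\ref{thm:main} is optimal among all families. In particular, we do not know whether a constant factor requires $n^{\Omega(1)}$ sets. By Theorem~\ref{thm:tight}, a constant-factor family on $\F_2^d$ cannot consist only of sets determined by $o(d)$ linear forms.

\end{document}
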